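# On the Joint Normality of Many Power Sums of Dirichlet Jumps

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $W_i$ be the sum of the $i$th powers of the jumps of a Dirichlet process with strength $a$, or of a Pitman–Yor process with fixed discount. Any fixed number of these sums are known to be jointly asymptotically normal as $a\to\infty$. We let the number grow, and measure errors in total variation. The known normal approximation to $(W_2,\ldots,W_q)$ breaks down at $q=\frac14\log a$, in a window of width $(\log a)^{1/3}$ where the limiting error is determined by the Airy kernel. Conditioning on the $k$ biggest jumps restores normality for much larger $q$. If $k\to\infty$, $k/a\to0$ and $q\ge2\log a$, the conditional distribution is asymptotically normal if and only if $q^2\log q=o(k\log(a/k))$.

KEY WORDS: *Airy kernel, Dirichlet process, Fisher information, growing dimension, homozygosity, Poisson–Dirichlet distribution, total variation.*

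## 1. Introduction and summary

The ranked jumps $\beta_1>\beta_2>\cdots$ of a Dirichlet process with strength $a$ follow the Poisson–Dirichlet distribution, which is the case $\alpha=0$ of the family $\mathrm{PD}(\alpha,a)$ of Pitman and Yor (1997). The power sum $W_i=\sum_j\beta_j^i$ is the random probability that $i$ observations from the process coincide, known in genetics as the homozygosity of order $i$. Throughout, $\alpha\in[0,1)$ is fixed, $a\to\infty$, and $L=\log a$.

Put $c_i=\Gamma(i-\alpha)/\Gamma(1-\alpha)$ and $Z_i=\sqrt a\,(a^{i-1}W_i-c_i)$. For each fixed $q$,

$$(Z_2,\ldots,Z_q)\to_d\mathrm N(0,B),\qquad B_{i,j}=c_{i+j}+(\alpha-ij)c_ic_j.\tag{1.1}$$

For $\alpha=0$ this is Theorem 4.1 of Hjort and Ongaro (2003), who gave a short Gamma process proof of a result of Joyce, Krone and Kurtz (2002); the case $q=2$ goes back to Griffiths (1979). Handa (2009) proved (1.1) for general $\alpha$, and Feng and Paguyo (2026) treat hierarchical processes. For large and moderate deviations see Dawson and Feng (2006) and Feng and Gao (2008). In all this work the orders of the power sums stay fixed. We are not aware of published results for a growing number of the $W_i$s, although Johansson and Lambert (2021) have studied the corresponding question for traces of random unitary matrices.

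We prove two such results, both in total variation. The first concerns the distribution of $(W_2,\ldots,W_q)$ given the $k$ biggest jumps. When $k\to\infty$, $k/a\to0$ and $q\ge2L$, this distribution is asymptotically normal exactly when

$$\tau=\frac{q^2\log q}{k\log(a/k)}\to0,\tag{1.2}$$

and it is asymptotically singular to every normal distribution when $\tau\to\infty$. Every $q=o(\sqrt{a/\log a})$ can be reached with some $k=o(a)$. The second result gives the exact range of (1.1) itself. The error tends to zero if and only if $(L-4q)/L^{1/3}\to+\infty$, and we find its limit throughout the transition window.

Section 2 collects representations and tools. Both theorems rest on a normal approximation for power sums of Poisson points, proved in Section 3, which allows the dimension to be nearly the square root of the effective number of points. Section 4 treats the conditional distribution and Section 5 the unconditional one. Section 6 comments on the two thresholds and on what is left open.

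## 2. Representations and tools

This section states the known facts that we use. The letters $c$ and $C$ denote positive constants depending at most on $\alpha$, whose values may change from line to line. We write $d$ for total variation distance and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

*2.1. The jumps as normalised Poisson points.* Let

$$\nu(x)=a\,x^{-1-\alpha}e^{-x}/\Gamma(1-\alpha)\quad\text{for }x>0,\tag{2.1}$$

and use $\nu$ also for the measure with this density. Let $\zeta$ be a gamma variable with mean 1 and variance $\alpha/a$, with $\zeta=1$ if $\alpha=0$. Given $\zeta$, let $G_1>G_2>\cdots$ be the points of a Poisson process with intensity $\zeta\nu$. By Pitman and Yor (1997, Proposition 21), or the Gamma process construction when $\alpha=0$, the total $S=\sum_jG_j$ is $\mathrm{Gam}(a,1)$ and is independent of the sequence $\beta_j=G_j/S$, which is $\mathrm{PD}(\alpha,a)$.

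The sums $U_i=\sum_jG_j^i=S^iW_i$ satisfy

$$\mathrm EU_i=ac_i,\qquad \mathrm{cov}(U_i,U_j)=a(c_{i+j}+\alpha c_ic_j),\qquad\mathrm{cov}(U_i,U_1)=a\,i\,c_i.\tag{2.2}$$

Conditioning the normal distribution with these moments on $u_1=a$ gives means $ac_i$ and covariance $aB$. This is the approximation to $(a^iW_i)_{2\le i\le q}$ expressed by (1.1). We write $\mu_T$ and $\Sigma_T$ for the mean and covariance of the first $q$ power sums of a Poisson process with intensity $\nu$ on $(0,T]$.

For a Poisson process $\Pi$ with intensity $\nu$ we shall use the Mecke formula
$$\mathrm E\sum_{x\in\Pi}F(x,\Pi)=\int\mathrm EF(x,\Pi\cup\{x\})\,\nu(\mathrm dx),$$
as well as the product and isometry formulae for multiple Poisson integrals; see Last and Penrose (2017).

*2.2. Total variation and normal distributions.*

(F1) For two joint distributions $P,Q$ of a pair, $\mathrm E_P\,d(P(\cdot\,|\,x),Q(\cdot\,|\,x))\le2d(P,Q)$.

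(F2) If the eigenvalues of $\Sigma$ and $\Sigma'$ lie in a fixed compact subset of $(0,\infty)$, Pinsker's inequality bounds $d(\mathrm N(m,\Sigma),\mathrm N(m',\Sigma'))$ by a dimension-free multiple of $|m-m'|+\|\Sigma-\Sigma'\|_{\rm HS}$. Also, a gamma distribution with shape tending to infinity is asymptotically normal in total variation.

(F3) For a smooth probability density $p$ on $\mathbf R^q$,
$$d(p,\mathrm N(0,I))\le C\int|\nabla p(y)+yp(y)|\,\mathrm dy,$$
with $C$ independent of $q$. This is the Gaussian $L^1$ Poincaré inequality (Pisier, 1986), applied to the ratio of the two densities.

(F4) If $Q$ is a polynomial of degree at most three in a normal vector, with $\mathrm EQ^2>0$, then $\Pr\{|Q|\le t(\mathrm EQ^2)^{1/2}\}\le Ct^{1/3}$ in every dimension (Carbery and Wright, 2001).

*2.3. Fisher information.* For a random vector $X$ define $\mathcal I_X(u)$ by
$$\mathcal I_X(u)^{1/2}=\sup\{\mathrm E\,\partial_u\Phi(X):\mathrm E\Phi(X)^2\le1\},$$
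where $\Phi$ runs over bounded smooth functions with bounded derivatives. Then $d(X,X+u)\le\mathcal I_X(u)^{1/2}$. Adding an independent vector does not increase the information, and a sum of $n$ independent copies of $X$ has information at most $\mathcal I_X(u)/n$. If $X$ has an independent nonsingular normal summand and density $p$, then $\mathcal I_X(u)$ is the finite quadratic form $\mathrm E\{u\cdot\nabla\log p(X)\}^2$.

## 3. A normal approximation for the smaller jumps

In this section $\nu$ stands for any positive multiple of (2.1), restricted to $(0,T]$. Put

$$M=T\nu(T),\qquad\varepsilon=q^2/M.$$

PROPOSITION 3.1. *Let $T\ge1$ and $q\ge\max(2,T/5)$. The vector of the first $q$ power sums of a Poisson process with intensity $\nu$ on $(0,T]$ is within total variation distance $C\{(\varepsilon\log q)^{1/2}+1/q\}$ of the normal distribution with the same mean and covariance.*

We may assume $\varepsilon\log q\le c_0$, for a small constant $c_0$, since otherwise there is nothing to prove. Let $f=(f_1,\ldots,f_q)$ be an orthonormal basis, in $L^2(\nu)$, of the polynomials of degree at most $q$ vanishing at zero. Let $Y_s$ be the centred sum of $f$ over a Poisson process with intensity $s\nu$. We must compare $Y=Y_1$ with $\mathrm N(0,I)$.

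We first show that adding a very small normal vector hardly changes the distribution of $Y$. A recursion then reduces the resulting large Fisher information to the right order, after which (F3) applies.

*3.1. A crude bound for shifts.* Splitting off a few smooth variables and integrating by parts in them is a familiar device; see Bally and Caramellino (2016). Here the loss must be only polynomial in $q$.

LEMMA 3.1. *There is a constant $C_1$ such that $d(Y,Y+u)\le q^{C_1}|u|+1/q$ for all $u\in\mathbf R^q$, provided $c_0$ is small enough.*

PROOF. Divide $(0,T]$ into $\lfloor T\rfloor\le5q$ equal intervals $H_t$, labelled by their right endpoints $t$. Then $u=\sum_tu_t$ with $u_t=\int_{H_t}f\,(u\cdot f)\,\mathrm d\nu$, and we may treat the shifts $u_t$ one at a time. For a polynomial $g=z\cdot f$ write $u_t(g)=z\cdot u_t$. Since $g(0)=0$ and $x^2\nu(x)\le Ct^2\nu(t)$ on $H_t$, the Cauchy–Schwarz inequality gives

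$$|u_t(g)|\le C|u|\,t\,\nu(t)^{1/2}\max_{[0,t]}|g'|.\tag{3.1}$$

Write $x=t\cos^2(\vartheta/2)$ and consider the $q$ intervals given by $|\vartheta-(i-\frac12)\pi/q|\le\pi/(4q)$. On the $x$ scale, their lengths and mutual distances are at least $ct/q^2$. Let $b_i$ be a fixed smooth, compactly supported density with finite Fisher information, rescaled to the $i$th interval.

Take independent $x_i\sim b_i$, and let $l_i(y)=\prod_{j\ne i}(y-x_j)/(x_i-x_j)$. We claim that $|l_i|\le q^C$ on $[0,t]$. If the angles are exactly $(i-\frac12)\pi/q$, the discrete cosine expansion gives $|l_i|\le2$. Now let $y$ have angle $n\pi/q$, where $0\le n\le q$. By the product formula for a difference of cosines, moving the nodes within their intervals changes $\log|y-x_j|$ by at most $C/(1+|n-j|)$ and $\log|x_i-x_j|$ by at most $C/|i-j|$. Hence $|l_i|\le q^C$ at these $q+1$ points. This bounds all cosine coefficients of $l_i$ and proves the claim.

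Put $a_i=u_t(\int_0^{\cdot}l_i)$. Lagrange interpolation of $f'$ gives $\sum_ia_if'(x_i)=u_t$, and $\partial a_i/\partial x_i=-a_i\sum_{j\ne i}(x_i-x_j)^{-1}$. For $X=\sum_if(x_i)$, integration by parts therefore yields
$$\mathrm E\,\partial_{u_t}\Phi(X)=-\mathrm E\Big[\Phi(X)\sum_ia_i\Big\{\frac{b_i'(x_i)}{b_i(x_i)}-\sum_{j\ne i}\frac1{x_i-x_j}\Big\}\Big].$$
With (3.1) this shows that $\mathcal I_X(u_t)\le q^C|u|^2\nu(t)$.

On $(0,t]$ we have $\nu\ge\nu(t)\ge2N\sum_ib_i$, where $N=\lfloor ct\nu(t)/q^2\rfloor$. Also $N\ge c/\varepsilon$, because $x\nu(x)$ decreases. The Poisson process thus contains independent subprocesses with intensities $2Nb_i$. Except with probability $qe^{-N/4}$, each has at least $N$ points. Given such counts, $Y$ is the sum of $N$ independent copies of $X$ and an independent remainder. Section 2.3 now gives $d(Y,Y+u_t)\le q^C|u|+qe^{-c/\varepsilon}$. Summing over $t$ proves the lemma. ■

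*3.2. A localised reproducing kernel.* From now on use the variable $\theta\in[0,\pi]$ given by $x=T\cos^2(\theta/2)$, with a dot for differentiation. Polynomials in $x$ become even trigonometric polynomials in $\theta$, and $f(\pi)=0$. The intensity becomes
$$m(\theta)=M\omega(\theta)h(\theta)^2,\qquad\omega(\theta)=\frac{\tan(\theta/2)}{\cos^{2\alpha}(\theta/2)},\qquad h(\theta)=e^{(T-x)/2}.$$
The functions $h$ and $\omega(\theta)/\theta$ are increasing, and $\omega(\theta)\ge\theta/2$.

As is usual for weighted polynomial inequalities (Mastroianni and Totik, 2000), we regularise the weight at scale $1/q$. Let $\bar\theta$ be the point of $[1/q,\pi-1/q]$ nearest to $\theta$, and put
$$\lambda(\theta)=\frac q{M\omega(\bar\theta)h(\theta)^2}.$$
Then $\lambda\le2\varepsilon$. Since $\omega(\theta)$ is of order $\theta(\pi-\theta)^{-1-2\alpha}$, we also have $\omega(\bar t)/\omega(\bar\theta)\le C(1+q|t-\theta|)^4$.

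Let $e_T(y)=\sum_{n\le\lceil T\rceil}(y/2)^n/n!$. Markov's inequality for a Poisson variable gives

$$\tfrac12e^{y/2}\le e_T(y)\le e^{y/2}\quad\text{for }0\le y\le T.\tag{3.2}$$

Thus $P(\theta)=e_T(T-x)$ has degree at most $5q$, with $h/2\le P\le h$ and $|\dot P|\le2qP$.

Fix a smooth, even, compactly supported $\chi$ equal to 1 on $[-6,6]$, and set $V(\theta)=(2\pi)^{-1}\sum_n\chi(n/q)e^{in\theta}$. Convolution with $V$ reproduces trigonometric polynomials of degree at most $6q$. By Poisson summation, $|V|+|\dot V|/q\le Cq(1+q|\theta|)^{-10}$ on $[-\pi,\pi]$. Applying $V$ to $fP$ gives
$$f(t)=\int_0^\pi K(t,\theta)f(\theta)\,\mathrm d\theta,\qquad K(t,\theta)=\{V(t-\theta)+V(t+\theta)\}\frac{P(\theta)}{P(t)},$$
where

$$|K|+\frac{|\partial_tK|}q\le\frac{Cq}{(1+q|t-\theta|)^{10}}\frac{h(\theta)}{h(t)}\le\frac{Cq}{(1+q|t-\theta|)^{8}}\Big\{\frac{\lambda(t)}{\lambda(\theta)}\Big\}^{1/2}.\tag{3.3}$$

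Since $m$ vanishes at zero, we cut the kernel off there. For a small constant $\delta>0$ put
$$\psi_t(\theta)=K(t,\theta)I\{\theta>\delta/q\},\qquad f^*(t)=\int_0^\pi\psi_tf\,\mathrm d\theta.$$
For $\theta>\delta/q$ we have $1/m\le C\lambda/q$, so (3.3) implies

$$\int_0^\pi\psi_t^2/m\,\mathrm d\theta\le C\lambda(t).\tag{3.4}$$

LEMMA 3.2. *Let $\|\cdot\|$ be a seminorm on $\mathbf R^q$ and let $A=\sup_\theta\|f(\theta)\|/\lambda(\theta)^{1/2}$. If $\delta$ is small enough, depending only on $\alpha$, then*
$$\|\dot f(t)\|\le CAq\lambda(t)^{1/2},\qquad A\le2\sup_t\frac{\|f^*(t)\|}{\lambda(t)^{1/2}},\qquad\int_0^\pi\|f\|^4m\,\mathrm d\theta\le CA^4\varepsilon\log q.$$
*For the Euclidean norm, $A\le C$.*

PROOF. Note that $A$ is finite. The first bound follows from (3.3). So does $\|f(t)-f^*(t)\|\le C\delta A\lambda(t)^{1/2}$, which gives the second bound when $C\delta\le\frac12$.

The first bound and $f(\pi)=0$ give $\|f\|\le CA\lambda^{1/2}\min\{1,q(\pi-\theta)\}$. Also $m\lambda\le Cq\min\{1,q(\pi-\theta)\}^{-3}$. Hence $\|f\|^4m\le CA^4q\lambda\le CA^4\varepsilon/\bar\theta$, and integration gives the third bound.

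Finally, Bessel's inequality and (3.4) give $|f^*(t)|^2\le C\lambda(t)$. The Euclidean claim now follows from the second bound. ■

*3.3. A recursion for the Fisher information.* Let $\eta=q^{-C_1-2}$ and $X_s=Y_s+\eta\xi$, with $\xi$ an independent standard normal vector. Write $\mathcal I_s$ for the information of $X_s$, and $A_s$ for the constant of Lemma 3.2 belonging to the seminorm $\mathcal I_s^{1/2}$. Then $A_0\le C/\eta$.

The next proof pairs a Stein identity for one summand with the score of another, an idea found in Nourdin, Peccati and Swan (2014). The localised kernel turns this into a contraction.

LEMMA 3.3. *There is a constant $C_2$ such that $A_{s+v}\le C_2v^{-1/2}(1+\varepsilon^{1/2}A_s)$ for all $s\ge0$ and $v>0$. Consequently $A_{1/3}\le C$, provided $c_0$ is small enough.*

PROOF. Write $X=X_{s+v}$ as $X_s$ plus the centred sum of $f$ over an independent Poisson process $\Pi$ with intensity $vm$. Fix $t$, put $\phi(\theta)=\int_0^\theta\psi_t$, and define
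$$N=\sum_{\theta\in\Pi}\frac{\psi_t(\theta)}{vm(\theta)}-\int_0^\pi\psi_t\,\mathrm d\theta,\qquad\Xi=-\sum_{\theta\in\Pi}\frac{\phi(\theta)\dot f(\theta)}{vm(\theta)}.$$
Since $\phi(0)=0$ and $f(\pi)=0$, partial integration gives $\mathrm E\Xi=f^*(t)$. The Mecke formula, partial integration and the Mecke formula again give
$$\begin{aligned}\mathrm E\{N\Phi(X)\}&=\int\psi_t\,\mathrm E\{\Phi(X+f)-\Phi(X)\}\,\mathrm d\theta\\&=-\int\phi\,\dot f\cdot\mathrm E\nabla\Phi(X+f)\,\mathrm d\theta=\mathrm E\{\Xi\cdot\nabla\Phi(X)\}.\end{aligned}$$
Therefore
$$\mathrm E\,\partial_{f^*(t)}\Phi(X)=\mathrm E\{N\Phi(X)\}-\mathrm E\{(\Xi-\mathrm E\Xi)\cdot\nabla\Phi(X)\}.$$
In the last term, condition on $\Pi$ and use the definition of $\mathcal I_s$. As $\mathcal I_s$ is a quadratic form, $\mathrm E\,\mathcal I_s(\Xi-\mathrm E\Xi)=\int\phi^2\mathcal I_s(\dot f)/(vm)\,\mathrm d\theta$. The function $\phi$ vanishes on $[0,\delta/q]$, so the Cauchy–Schwarz inequality, (3.4) and Lemma 3.2 give

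$$\mathcal I_{s+v}(f^*(t))^{1/2}\le Cv^{-1/2}\Big\{\lambda(t)^{1/2}+A_s\Big(q\int_0^\pi\phi^2\lambda^2\,\mathrm d\theta\Big)^{1/2}\Big\}.\tag{3.5}$$

We show that $q\int\phi^2\lambda^2\le C\varepsilon\lambda(t)$. For $\theta<t$, (3.3) and the monotonicity of $h$ give $|\phi(\theta)|\le C\{1+q(t-\theta)\}^{-9}h(\theta)/h(t)$. Hence $\phi^2\lambda^2\le C\varepsilon\lambda(t)\{1+q(t-\theta)\}^{-14}$, which suffices for this range. For $\theta\ge t$ we have $|\phi(\theta)|\le Ch(\theta)/h(t)$, $h\ge1$ and $\omega(\bar\theta)\ge\omega(\bar t)\bar\theta/\bar t$. Thus
$$q\int_t^\pi\phi^2\lambda^2\,\mathrm d\theta\le\frac{Cq^3}{M^2h(t)^2}\int_t^\pi\frac{\mathrm d\theta}{\omega(\bar\theta)^2}\le\frac{Cq^3\,\bar t}{M^2h(t)^2\omega(\bar t)^2}\le C\varepsilon\lambda(t).$$
The recursion follows from (3.5) and the second bound of Lemma 3.2.

With $v=4C_2^2\varepsilon$ the recursion reads $A_{s+v}\le\frac12\varepsilon^{-1/2}+\frac12A_s$. After $n=\lceil\log_2(1/\eta)\rceil$ steps we have $A_{nv}\le\varepsilon^{-1/2}+C$. Moreover $nv\le C\varepsilon\log q\le\frac16$ when $c_0$ is small. One further step, of length $\frac13-nv$, gives $A_{1/3}\le C$. ■

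*3.4. Completing the approximation.* It remains to insert these bounds in (F3).

PROOF OF PROPOSITION 3.1. Let $X=Y+\sqrt3\,\eta\xi$, with density $p$. Lemma 3.1 gives $d(X,Y)\le C/q$. The Mecke formula and normal integration by parts give
$$yp(y)=-3\eta^2\nabla p(y)+\int f\,\{p(y-f)-p(y)\}\,m\,\mathrm d\theta.$$
Since $\int ff^{\rm t}m\,\mathrm d\theta=I$, Taylor's formula turns this into

$$\nabla p+yp=-3\eta^2\nabla p+\tfrac12\int f\,(\partial_f^2p)\,m\,\mathrm d\theta+R,\qquad\|R\|_1\le\tfrac16\int|f|\,\|\partial_f^3p\|_1\,m\,\mathrm d\theta.\tag{3.6}$$

The first term on the right has $L^1$ norm at most $\eta\sqrt{3q}\le C/q$.

Now $X$ is the sum of three independent copies of $X_{1/3}$. Let $\rho_1,\rho_2,\rho_3$ be their scores. Placing one derivative on each convolution factor gives $\|\partial_u^3p\|_1\le\mathcal I_{1/3}(u)^{3/2}$. Lemmas 3.2 and 3.3 then show that $\|R\|_1\le C\varepsilon\log q$.

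In the same way, $\partial_u^2p(X)/p(X)=\mathrm E\{(u\cdot\rho_1)(u\cdot\rho_2)\,|\,X\}$. By Bessel's inequality and independence, the middle term in (3.6) has $L^1$ norm at most
$$\mathrm E\Big|\int f\,(f\cdot\rho_1)(f\cdot\rho_2)\,m\,\mathrm d\theta\Big|\le\Big\{\int\mathcal I_{1/3}(f)^2m\,\mathrm d\theta\Big\}^{1/2}\le C(\varepsilon\log q)^{1/2}.$$
An application of (F3) finishes the proof. ■

## 4. The $W_i$s given the biggest jumps

We return to the intensity (2.1). The departure from conditional normality is measured by
$$D_{k,q}(a)=\mathrm E\,\inf_{\mathcal N}\,d\big(\mathcal L(W_2,\ldots,W_q\,|\,\beta_1,\ldots,\beta_k),\,\mathcal N\big).$$
The infimum is over nonsingular normal distributions on $\mathbf R^{q-1}$. It may be restricted to a countable dense family, so it is measurable.

THEOREM 4.1. *Fix $\alpha\in[0,1)$. Let $a\to\infty$, with $k\to\infty$, $k/a\to0$ and $q\ge2\log a$, and let $\tau$ be the ratio in (1.2). Then $D_{k,q}(a)\to0$ if and only if $\tau\to0$. If $\tau\to\infty$, then $D_{k,q}(a)\to1$.*

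PROOF. Let $\mathcal F$ be generated by $G_1,\ldots,G_k$ and $S$, or equivalently by $\beta_1,\ldots,\beta_k$ and $S$. Since $S$ is independent of all the $\beta_j$s, we may condition on $\mathcal F$ in the definition of $D=D_{k,q}(a)$.

Put $T=G_k$ and $M=T\nu(T)$. The variable $\zeta\nu(T,\infty)$ is $\mathrm{Gam}(k,1)$. It follows that, in probability,

$$T\to\infty,\qquad\nu(T)/k\to1,\qquad M/\{k\log(a/k)\}\to1.\tag{4.1}$$

Also $T\le L\le q/2$ with probability tending to one, since $\nu(L,\infty)\to0$. Given $\zeta,G_1,\ldots,G_k$, the remaining points form a Poisson process with intensity $\zeta\nu$ on $(0,T)$.

*Sufficiency.* Suppose $\tau\to0$, and let $U'$ be the vector of the first $q$ power sums of the remaining points. By Proposition 3.1 and (4.1), its distribution given $\zeta,G_1,\ldots,G_k$ is within $o_p(1)$ of $\mathrm N(\zeta\mu_T,\zeta\Sigma_T)$. Here $q^2=o(a)$, so $\sqrt q\,|\zeta-1|\to_p0$, and (F2), applied after standardising, lets us replace the covariance by $\Sigma_T$.

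If $\alpha>0$, the distribution of $\zeta$ given $G_1,\ldots,G_k$ is gamma with shape $a/\alpha+k$, and is therefore asymptotically normal. A normal location mixture of normal distributions is normal. So for every $\alpha$, the distribution of $U'$ given $G_1,\ldots,G_k$ is within $o_p(1)$ of a normal distribution. By (F1), the same holds for $(U_2',\ldots,U_q')$ after further conditioning on $U_1'$, that is, given $\mathcal F$. Since $W_i=S^{-i}(U_i'+\sum_{j\le k}G_j^i)$, we obtain $D\to0$.

For the other assertions we construct many linear combinations of the $W_i$s, each slightly skewed, and add up their skewnesses.

*Test polynomials.* Let $r=\lfloor\min(q/10,\sqrt M)\rfloor$ and $J=\lfloor r/\sqrt T\rfloor$, so that $J\to_p\infty$. With $\theta$ and $m$ as in Section 3.2, put $F(\theta)=[\sin(r\theta/2)/\{r\sin(\theta/2)\}]^8$ and
$$g_j=n_j^{-1/2}\,\frac{x\,e_T(x)}{T\,e_T(T)}\,\{F(\theta-j/r)+F(\theta+j/r)\},\qquad n_j=jM/r^2,$$
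for $j=1,\ldots,J$. Each $g_j$ is a polynomial in $x$ that vanishes at zero and has degree at most $T+4r\le q$. Given $\mathcal F$, the vector $Y$ with components $\sum_{i>k}g_j(G_i)$ is therefore an affine function of $(W_2,\ldots,W_q)$.

We have $n_j\ge1$, so $0\le g_j\le2$ on $[0,T]$. By (3.2), and since $(x/T)^2\omega(\theta)\le\theta/2$,
$$g_j^2m\le C(r^2\theta/j)(1+|r\theta-j|)^{-16}\le Cr(1+|r\theta-j|)^{-15}.$$
On $j/r\le\theta\le(j+1)/r$ we have $T-x\le1$, $g_j\ge cn_j^{-1/2}$ and $m\ge crn_j$. Hence

$$\int_0^Tg_ig_j\,\mathrm d\nu\le\frac C{(1+|i-j|)^2},\qquad\int_{T/2}^Tg_j^3\,\mathrm d\nu\ge cn_j^{-1/2}.\tag{4.2}$$

On $[0,T/2]$ we have $g_j(x)\le Cr^{-7}a^{-1/2}xe^{x/2}$. As $T\le r^2$, this gives

$$\int_0^{T/2}g_j^2\,\mathrm d\nu+\frac1a\Big(\int_0^{T/2}g_j\,\mathrm d\nu\Big)^2\le Cr^{-10}.\tag{4.3}$$

*The effect of conditioning.* Let $\Pi_+$ consist of the points in $(T/2,T)$. We claim that its distribution given $\mathcal F$ is within $o_p(1)$ of the Poisson distribution with intensity $\nu$ on that interval.

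First condition on $\zeta,G_1,\ldots,G_k$. The total of $\Pi_+$ has variance $o_p(a)$. The total of the points in $(0,1]$ is an independent summand of $S$. It is asymptotically normal in total variation, with variance of order $a$, by Proposition 3.1 applied on $(0,1]$ in dimension $\lfloor L\rfloor$. Shifts of size $o(\sqrt a)$ therefore change its distribution by $o(1)$, so $\Pi_+$ and $S$ are asymptotically independent in total variation. By (F1), given $\zeta$ and $\mathcal F$, the process $\Pi_+$ is within $o_p(1)$ of a Poisson process with intensity $\zeta\nu$. The Hellinger bound for Poisson processes shows that replacing $\zeta$ by 1 costs at most $|\zeta-1|\,\nu(T/2,T)^{1/2}=o_p(1)$. Averaging over $\zeta$ proves the claim.

*A cubic statistic.* Take three copies of the remaining points, conditionally independent given $\mathcal F$, and form $Y'=2Y^{(1)}-Y^{(2)}-Y^{(3)}$. Couple each copy of $(W_2,\ldots,W_q)$ optimally with the same nearly closest normal distribution. This produces a vector $\xi$, centred normal given $\mathcal F$, for which Jensen's inequality gives

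$$\Pr\{Y'=\xi\}\ge(1-D)^3-o(1).\tag{4.4}$$

Put $H=\sum_{j\le J}1/j$ and $v_j=6\int_{T/2}^Tg_j^2\,\mathrm d\nu$, and define the odd polynomial
$$Q(y)=H^{-1/2}\sum_{j\le J}j^{-1/2}(y_j^3-3v_jy_j).$$
It plays the role of the signed triangle count of Bubeck, Ding, Eldan and Rácz (2016).

Let $Y^0$ be formed like $Y'$, but from three Poisson processes with intensity $\nu$ on $(T/2,T)$, independent given $\mathcal F$. By (4.3), the points below $T/2$ contribute to each $Y^{(i)}$ a common $\mathcal F$-measurable vector plus a vector of squared length $O_p(Jr^{-10})$. The common part cancels in $Y'$. By the claim above, we can therefore couple so that $|Y'-Y^0|=O_p(r^{-9/2})$. Since $|Y^0|^2=O_p(J)$ and $J\le r$,

$$Q(Y')=Q(Y^0)+o_p(1).\tag{4.5}$$

Given $\mathcal F$, the variable $Y_j^0$ is the centred Poisson integral of $g=(2g_j,-g_j,-g_j)$ over three copies of $(T/2,T)$. In terms of multiple integrals $I_n$,
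$$(Y_j^0)^3-3v_jY_j^0=I_3(g^{\otimes3})+3I_2(g^2\otimes g)+I_1(g^3)+6\int_{T/2}^Tg_j^3\,\mathrm d\nu.$$
The $g_j$s are bounded uniformly and in $L^2(\nu)$ on $(0,T)$. By the isometry, the covariance of the $i$th and $j$th of these expressions is at most $C\int_0^Tg_ig_j\,\mathrm d\nu$ in absolute value. Now (4.2) gives
$$\mathrm{Var}\{Q(Y^0)\,|\,\mathcal F\}\le C,\qquad\sigma:=\mathrm E\{Q(Y^0)\,|\,\mathcal F\}\ge c(Hr^2/M)^{1/2}.$$
If $q/10\le\sqrt M$, then $J\ge c\sqrt q$ and $\sigma^2\ge cq^2(\log q)/M$. Otherwise $r^2/M\ge c$ and $J\ge c\,\nu(T)^{1/2}$. By (4.1), with probability tending to one,

$$\sigma^2\ge c\min(\tau,\log k).\tag{4.6}$$

*Necessity.* Suppose $\tau$ stays away from zero along a subsequence. By (4.6) there is a constant $\sigma_0>0$ with $\Pr\{\sigma\ge\sigma_0\}\to1$ along it. Let $\varphi(y)=\max\{-b,\min(y,b)\}$. This function is increasing, so on $\{\sigma\ge\sigma_0\}$
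$$\mathrm E\{\varphi(Q(Y^0))\,|\,\mathcal F\}\ge\mathrm E\{\varphi(Q(Y^0)-\sigma+\sigma_0)\,|\,\mathcal F\}\ge\sigma_0-(C+\sigma_0^2)/b\ge\sigma_0/2$$
for a large fixed $b$. On the other hand $\mathrm E\varphi(Q(\xi))=0$, by symmetry. Combining (4.4) and (4.5) gives $2b\{1-(1-D)^3\}\ge\sigma_0/2-o(1)$. Hence $D$ does not tend to zero.

*Singularity.* If $\tau\to\infty$, then $\sigma\to_p\infty$, and $|Q(Y')-\sigma|\le\sigma^{1/2}$ with probability tending to one. But $\mathrm E[\{Q(\xi)-\sigma\}^2\,|\,\mathcal F]\ge\sigma^2$, so by (F4) the same event for $\xi$ has conditional probability at most $C\sigma^{-1/6}$. Thus $\Pr\{Y'=\xi\}\to0$, and (4.4) forces $D\to1$. ■

REMARK 4.1. If $q=\lfloor a^\gamma\rfloor$ with $0<\gamma<\frac12$, and $k$ is as in the theorem, condition (1.2) reduces to $k/q^2\to\infty$. The sufficiency proof uses only $q\ge L/5$, rather than $q\ge2L$. ■

## 5. The unconditional distribution of the $W_i$s

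We now determine how far (1.1) extends without conditioning. Put
$$\Delta_q(a)=d\big(\mathcal L(Z_2,\ldots,Z_q),\,\mathrm N(0,B)\big).$$

*5.1. The limiting error.* The Airy kernel $\int_0^\infty\mathrm{Ai}(x+t)\mathrm{Ai}(y+t)\,\mathrm dt$ defines a nonzero orthogonal projection on $L^2(\mathbf R)$. Its restriction to $(s,\infty)$ has summable eigenvalues $\kappa_1(s)\ge\kappa_2(s)\ge\cdots\ge0$, and $\prod_j\{1-\kappa_j(s)\}=F_2(s)\in(0,1)$ is the distribution function of Tracy and Widom (1994). With independent standard normal $\xi_j$s, define

$$\Psi(s)=\tfrac12\,\mathrm E\Big|F_2(s)^{-1/2}\exp\Big\{-\tfrac12\sum_j\frac{\kappa_j(s)}{1-\kappa_j(s)}\xi_j^2\Big\}-1\Big|.\tag{5.1}$$

This is the distance between the product of the distributions $\mathrm N(0,1-\kappa_j(s))$ and the product of standard normals. The density ratio is at most $F_2(s)^{-1/2}$, so $0<\Psi(s)\le1-F_2(s)^{1/2}$. Thus $\Psi(s)\to0$ as $s\to\infty$. As $s\to-\infty$, the projection property gives $\kappa_1(s)\to1$, and hence $\Psi(s)\to1$. We set $\Psi(\infty)=0$ and $\Psi(-\infty)=1$.

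*5.2. Laguerre coordinates.* Let $p_0,\ldots,p_{q-1}$ be the orthonormal polynomials for $w(x)=x^{1-\alpha}e^{-x}/\Gamma(1-\alpha)$ on $(0,\infty)$. The functions $a^{-1/2}xp_i(x)$ are orthonormal in $L^2(\nu)$. We use their sums over the $G_j$s as linear coordinates for $U=(U_1,\ldots,U_q)$. Put
$$\ell_i=\int_0^\infty p_i\,\frac wx\,\mathrm dx,\qquad(R_T)_{i,j}=\int_T^\infty p_ip_j\,w\,\mathrm dx.$$
In these coordinates $U$ has mean $\mu=\sqrt a\,\ell$ and covariance $\Omega=I+\alpha\ell\ell^{\rm t}$, while $\Sigma_T=I-R_T$.

LEMMA 5.1. *Suppose $q\to\infty$ and $(T-4q)/(2^{4/3}q^{1/3})\to s\in\mathbf R$. Then the ordered eigenvalues of $R_T$, padded with zeros, converge to $(\kappa_j(s))$ in the $\ell^1$ norm. Moreover $|\ell|^2\le Cq$ and $\ell^{\rm t}R_T\ell\to0$.*

PROOF. Consider first the weights $x^be^{-x}$ with $b=0$ and $b=1$. The corresponding eigenvalues are those of the Laguerre kernel of rank $q$ restricted to $(T,\infty)$. With centring $4q+O(1)$ and scale $\{1+o(1)\}2^{4/3}q^{1/3}$, this kernel converges to the Airy kernel in trace norm on every right half-line (Johnstone, 2001; see El Karoui, 2006, Section 2). This gives the eigenvalue convergence for these two weights.

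For general $b$, the eigenvalues are the minimax values of
$$\int_T^\infty p^2x^be^{-x}\,\mathrm dx\Big/\int_0^\infty p^2x^be^{-x}\,\mathrm dx$$
over polynomials $p$ of degree below $q$. The ratio increases with $b$ for each $p$. So the eigenvalues for $b=1-\alpha$ lie between those for $b=0$ and $b=1$, and converge as well.

Let $\mathrm L_n^{(b)}$ denote the Laguerre polynomials (Szegő, 1975, Chapter 5). Their known norms and the identity $\mathrm L_i^{(1-\alpha)}=\sum_{j\le i}\mathrm L_j^{(-\alpha)}$ give $\ell_i^2=i!/c_{i+2}\le1/(1-\alpha)$.

Next put $\ell(x)=\sum_i\ell_ip_i(x)$. Under the probability density $w/x$, the polynomial $1-x\ell(x)$ is orthogonal to all polynomials of degree below $q$. It therefore equals $\mathrm L_q^{(-\alpha)}(x)/\mathrm L_q^{(-\alpha)}(0)$, whose squared norm is $q!/c_{q+1}$. Hence $\int x\ell(x)^2w\,\mathrm dx=1+q!/c_{q+1}=O(q^\alpha)$, and
$$\ell^{\rm t}R_T\ell=\int_T^\infty\ell(x)^2w\,\mathrm dx=O(q^\alpha/T)\to0.\qquad■$$

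*5.3. Asymptotics for growing $q$.* The following theorem contains (1.1) as the case of fixed $q$.

THEOREM 5.1. *Fix $\alpha\in[0,1)$. Let $a\to\infty$, and let $q=q(a)\ge2$ satisfy*
$$\frac{\log a-4q}{(4\log a)^{1/3}}\to s\in[-\infty,\infty].$$
*Then $\Delta_q(a)\to\Psi(s)$. Consequently, for arbitrary $q(a)\ge2$, one has $\Delta_q(a)\to0$ if and only if $(\log a-4q)/(\log a)^{1/3}\to+\infty$.*

PROOF. Since $\Delta_q(a)$ is nondecreasing in $q$, the cases $s=\pm\infty$ follow from those with finite $s$. The last assertion then follows by passing to subsequences. So let $s$ be finite. Put $T=L-4\log L$ and $R=R_T$. Lemma 5.1 applies both at $T$ and at $L$. In particular, the eigenvalues of $I-R$ stay away from zero, and $\mathrm{tr}(R-R_L)\to0$.

*The unnormalised sums.* Condition on $\zeta$. We have $T\nu(T)\ge cL^3$ and $q\sim L/4$. By Proposition 3.1, the contribution to $U$ from $(0,T]$ is within $o_p(1)$ of $\mathrm N(\zeta\mu_T,\zeta(I-R))$.

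The centred contribution from $(T,L]$ has expected squared length $\zeta\,\mathrm{tr}(R-R_L)$. With probability tending to one there are no points above $L$. By Bessel's inequality, the mean contribution of such points has squared length at most $\zeta^2\nu(L,\infty)$. The independent contribution from $(T,\infty)$ is therefore $\zeta(\mu-\mu_T)+o_p(1)$ in Euclidean norm.

By (F2), $U$ given $\zeta$ is within $o_p(1)$ of $\mathrm N(\zeta\mu,I-R)$. Replacing $\zeta$ by a $\mathrm N(1,\alpha/a)$ variable gives

$$d(\mathcal L(U),\mathcal N)\to0,\qquad\mathcal N=\mathrm N(\mu,\Omega-R).\tag{5.2}$$

*Removing the total.* Apply (F1) to (5.2), conditioning on $U_1=S$. For each fixed $\delta>0$, the event $|S-a|\le\delta\sqrt a$ has probability bounded away from zero. Since $S$ is independent of the $W_i$s, there are numbers $b=a+o(\sqrt a)$ such that $(b^iW_i)_{i\le q}$ is within $o(1)$ of $\mathcal N$ conditioned on $u_1=b$.

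Let $\Lambda$ be the map $(u_i)\mapsto(iu_i)$ and let $t=\log(a/b)=o(a^{-1/2})$. Then $(a^iW_i)_{i\le q}$ is within $o(1)$ of $\mathcal N'$ conditioned on $u_1=a$, where $\mathcal N'$ is the image of $\mathcal N$ under $e^{t\Lambda}$.

The map $\Lambda$ corresponds to $x\,\mathrm d/\mathrm dx$ acting on polynomials. By the identity
$$x(\mathrm L_n^{(1-\alpha)})'=n\mathrm L_n^{(1-\alpha)}-(n+1-\alpha)\mathrm L_{n-1}^{(1-\alpha)},$$
its norm in Laguerre coordinates is at most $Cq$. Since $|\ell|^2\le Cq$, the covariances of $\mathcal N$ and $\mathcal N'$ differ by $o(1)$ in Hilbert–Schmidt norm, and $e^{t\Lambda}\mu=\mu+t\Lambda\mu+o(1)$. By (2.2), $\Lambda\mu=\mathrm{cov}(U,U_1)$, so $|\Omega^{-1/2}\Lambda\mu|^2=\mathrm{Var}\,U_1=a$.

In the coordinates $y=\Omega^{-1/2}(u-\mu)$ we therefore have $\mathcal N'=\mathrm N(m',I-R')$, with

$$|m'|\to0,\qquad\|R'-\Omega^{-1/2}R\,\Omega^{-1/2}\|_{\rm HS}\to0.\tag{5.3}$$

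*Comparing the two normal distributions.* We have $\Omega^{-1/2}=I-z\ell\ell^{\rm t}$ with $0\le z\le1$ and $z|\ell|^2\le1$. Hence $\|(\Omega^{-1/2}-I)R^{1/2}\|_{\rm HS}^2\le\ell^{\rm t}R\ell\to0$, and so $\|R'-R\|_{\rm HS}\to0$.

The constraint $u_1=a$ reads $e\cdot y=0$, for the unit vector $e=(1-\alpha)^{1/2}\Omega^{1/2}e_0$, where $e_0$ is the coordinate vector belonging to $p_0$. Since $|Re_0|^2\le R_{0,0}\to0$, (5.3) gives $|R'e|\to0$. The formula for normal conditional distributions now shows that $\mathcal N'$ given $e\cdot y=0$ is $\mathrm N(m'',I-R'')$ on $e^\perp$. Here $|m''|\to0$ and, with $R''$ extended by $R''e=0$, also $\|R''-R\|_{\rm HS}\to0$.

By Section 2.1, the approximation $\mathrm N(0,B)$ corresponds to the standard normal distribution on $e^\perp$. Appending an independent standard normal coordinate along $e$ to both distributions leaves their distance unchanged. Thus (F2) gives
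$$\Delta_q(a)=d\big(\mathrm N(0,I-R),\mathrm N(0,I)\big)+o(1).$$
After diagonalising $R$, Lemma 5.1 and (F2) show that this converges to $\Psi(s)$. ■

## 6. Concluding remarks

We close with an informal reading of the two thresholds and a note on the limits of the results.

*6.1. The constant one quarter.* The Laguerre functions of degree below $q$ are spread over roughly $(0,4q)$, while the biggest scaled jump $a\beta_1$ is close to $\log a$. Once $4q$ reaches $\log a$, the matrix $B$ includes variance from a region that typically contains no jumps, and the $\kappa_j(s)$ are the fractions of variance lost. One-dimensional relatives of this effect are known for the random energy model (Bovier, Kurkova and Löwe, 2002) and for a single power sum with growing exponent (Bogachev, 2006).

*6.2. The logarithm in (1.2).* Polynomials of degree $q$ resolve cells of width about $1/q$ on the $\theta$ scale. The $j$th cell below $G_k$ holds about $j/\varepsilon$ points, so its squared skewness is about $\varepsilon/j$. Each cell is nearly normal as soon as $\varepsilon\to0$. Joint normality requires the sum of the squared skewnesses to vanish, and this sum is of order $\varepsilon\log q$.

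*6.3. Questions left open.* We have not found the limit of $D_{k,q}(a)$ when $\tau$ tends to a finite positive number. The necessity of (1.2) is proved only for $q\ge2\log a$, so the exact number of jumps needed for $q$ between $\frac14\log a$ and $2\log a$ is not settled here. Our estimates are also not uniform as $\alpha\to1$.
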